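# Almost Sure Convergence of Fictitious Play in Randomly Perturbed 2×2 Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Continuum of Equilibria, Dynamical Systems, Fictitious Play, Learning, Nash Distribution Equilibrium, Stochastic Approximation, Urn Process

## Abstract

Benaïm and Hirsch (1999) studied fictitious play in 2×2 games whose payoffs are randomly perturbed in each round. They assumed that ties have probability zero and that the Nash map is Lipschitz. They showed that the empirical frequencies cluster at a point or along an arc of Nash distribution equilibria, and hence converge when the equilibria are countable.

We show that the absence of ties is enough. In every 2×2 game with this property the frequencies converge almost surely to a single equilibrium, whatever the set of equilibria and however singular the perturbations. If ties are allowed at just one belief, convergence can fail.

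Convergence survives errors of size $o(k^{-1/2})$ in the beliefs held after $k$ rounds. The exponent is sharp: in some games a deterministic bias of size $2\sqrt{\log\log k/k}$ destroys convergence almost surely.

The proof rests on a Bendixson inequality for continuous vector fields, and on moving barriers constructed from the sampling errors.

## 0 Introduction

A learning process explains equilibrium play only to the extent that it settles down. In the model of Fudenberg and Kreps (1993), each player privately observes a random perturbation of her payoffs, and then responds optimally to the empirical frequencies of her opponent's actions. Fudenberg and Kreps obtained convergence in 2×2 games whose only equilibrium is completely mixed. Kaniovski and Young (1995) treated generic 2×2 games with small perturbations.

The general 2×2 case was taken up by Benaïm and Hirsch (1999, Theorem 2.2). They proved that the limit set of the frequencies is almost surely a point or a monotone arc, consisting of equilibria. Their theorem leaves two questions open:

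**(i)** Can the limit set really be an arc? If so, play would drift forever among distinct equilibria. Benaïm and Hirsch exclude this only under conditions which force the equilibrium set to contain no arc.

**(ii)** What happens when the best response probabilities are not Lipschitz functions of the beliefs? Their argument needs this assumption in order to have a flow. The model itself guarantees continuity, but no modulus of continuity.

Later work has mostly concerned larger games with smooth responses; see Hofbauer and Sandholm (2002). The alternative in (i) reappears there. For smooth, cooperative and irreducible dynamics with nondegenerate noise, Benaïm and Faure (2012) show that the limit set is a possibly degenerate arc of equilibria, and deduce convergence in the analytic case. Benaïm, Hofbauer and Sorin (2005) extend the general description of limit sets to differential inclusions, but that description does not exclude arcs either.

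Convergence to one point of a *smooth* continuum of equilibria can often be proved by shadowing or by transverse contraction; see Benaïm (1999, Section 8; 2016), Chen and Lucas (2014) and Lima (2016). Without smoothness, the model result is that of Hill, Lane and Sudderth (1980): a two-color urn with a continuous urn function converges almost surely. Their argument is one-dimensional. For unperturbed fictitious play, Moon (2026) shows that a continuum of equilibria can actually prevent convergence.

**Stochastics and Dynamics Along an Arc.** On the time scale $t=\log k$ the frequencies stay close to a solution of

$$\dot y^1=-y^1+b^1(y^2+q^2),\qquad \dot y^2=-y^2+b^2(y^1+q^1).$$

Here $b^i$ is the response function of player $i$, and the sampling errors $q^i$ have order $e^{-t/2}$. Along an arc of equilibria $b^1$ and $b^2$ are mutually inverse homeomorphisms. They may resemble staircases at arbitrarily fine scales, so that a small error is magnified by one player and then returned by the other. We shall see that suitably chosen errors of size $e^{-t/2}$ can drive the solution back and forth forever. A proof of convergence must therefore use more than the size of the errors.

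We use their signs. Roughly, a coordinate can pass a given equilibrium only after its distance from that equilibrium has come down to the size of the errors. The least distance attained so far shrinks at exponential rate at most $1$, and only while the other coordinate's error has the unfavorable sign. That happens half of the time. The resulting rate $1/2$ is exactly the rate at which the errors decay, so this count is inconclusive. The main step of the proof is to find a further set of times, of positive density, at which the least distance cannot shrink appreciably.

### The Main Results

Theorem 2.1 answers both questions. If ties have probability zero, the empirical frequencies of a 2×2 game converge almost surely to one Nash distribution equilibrium, and the joint frequencies converge as well. The responses need not be Lipschitz or monotone, and the two players' perturbations may be arbitrarily correlated. Example 2.3 shows that the assumption on ties cannot be dropped.

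Theorem 2.4 determines, up to an iterated logarithm, how inaccurate the players' beliefs may be. Theorem 5.1 extends convergence to certain games with more than two actions.

### Outline of Contents

Section 1 recalls the model.

Section 2 states the results for 2×2 games and gives examples.

Section 3 formulates a general convergence theorem and shows that limit points are equilibria.

Section 4 rules out arcs and completes the proof of convergence.

Section 5 treats some larger games.

Section 6 constructs the game in which biased beliefs prevent convergence.

## 1 Fictitious Play in Perturbed Games

There are two players $i=1,2$, and $-i$ denotes the opponent of $i$. Players are indicated by superscripts. Player $i$ has the action set $A^i=\{1,\dots,d_i\}$, $d_i\ge2$, and the simplex $S^i$ of mixed strategies. Put $S=S^1\times S^2$.

### Nash Distribution Equilibria

Following Benaïm and Hirsch, we call a pair $(\mathbf U^1,\mathbf U^2)$ of random payoff matrices an *FK-game*. The entry $\mathbf U^i[l,m]$ is what player $i$ receives when she plays $l$ against $m$. It is extended linearly to $\mathbf U^i[l,s]$ for $s\in S^{-i}$. The two matrices need not be independent.

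Our only assumption on the game is the standing assumption of Benaïm and Hirsch, which makes best responses well defined:

**Hypothesis 1.1** *For each $i$, each $s\in S^{-i}$ and each pair of distinct actions $l,m\in A^i$, the event $\mathbf U^i[l,s]=\mathbf U^i[m,s]$ has probability zero.*

Let $\beta^i(s)\in S^i$ be the law of the action maximizing $\mathbf U^i[\,\cdot\,,s]$. The *Nash map* is
$$\nu(s^1,s^2)=(\beta^1(s^2),\beta^2(s^1)),$$
and its fixed points are the *Nash distribution equilibria*. For $s\in S$, let $\hat\nu(s)$ be the joint law on $A^1\times A^2$ of the two maximizing actions.

**Lemma 1.2** *Under Hypothesis 1.1 the maps $\nu$ and $\hat\nu$ are continuous. Each component of $\beta^i$ has total variation at most $2$ along any line segment in $S^{-i}$.*

**Proof** Fix $s$. Almost surely both best responses to $s$ are strict, and therefore remain best responses in a neighborhood of $s$. Continuity follows by dominated convergence.

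For a fixed matrix, the set of strategies to which $l$ is the unique best response is convex. Its indicator thus has variation at most $2$ along a segment, and this bound is preserved by taking expectations. **QED**

### The Adaptive Process

Let $(\mathbf U^1_k,\mathbf U^2_k)$, $k\ge1$, be copies of the game, adapted to a filtration $\{\mathcal F_k\}$, with the $(k+1)$st pair independent of $\mathcal F_k$. The first action profile $a_1$ is any $\mathcal F_1$-measurable profile.

After round $k$, the *state* $x_k\in S$ lists the frequencies with which each player has used each of her actions. The matrix $C_k$ lists the frequencies of the action profiles.

In round $k+1$ the players hold $\mathcal F_k$-measurable *beliefs* $\hat x_k\in S$, and player $i$ chooses the action $a^i_{k+1}$ maximizing $\mathbf U^i_{k+1}[\,\cdot\,,\hat x_k^{-i}]$. Thus

$$\mathsf P\{a_{k+1}=a\mid\mathcal F_k\}=\hat\nu(\hat x_k)_a. \tag{1}$$

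*Fictitious play* is the case $\hat x_k=x_k$.

## 2 Convergence in Adaptive 2×2 FK-Games

Here we state the results for two actions. The proofs occupy Sections 3, 4 and 6.

### Convergence to a Single Equilibrium

Identify a mixed strategy with the probability it gives to action $1$. Then $S=I\times I$ with $I=[0,1]$, and the Nash map takes the form
$$\nu(x^1,x^2)=(b^1(x^2),b^2(x^1)).$$
Let $\mathcal E$ be its set of fixed points.

**Theorem 2.1** *Consider fictitious play in a 2×2 FK-game satisfying Hypothesis 1.1. There is a random variable $x_\infty$ with values in $\mathcal E$ such that, with probability one:*

**(a)** *the state $x_k$ converges to $x_\infty$;*

**(b)** *both $C_k$ and the conditional law of $a_{k+1}$ given $\mathcal F_k$ converge to $\hat\nu(x_\infty)$.*

This removes the Lipschitz and countability assumptions from Theorem 2.2 of Benaïm and Hirsch (1999).

### Arcs of Equilibria, Ties and Biased Beliefs

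The first example shows that both of those assumptions can fail badly under Hypothesis 1.1.

**Example 2.2** Let $g$ be any increasing homeomorphism of $I$. Let $\Theta^1$ and $\Theta^2$ be independent, with distribution functions $g^{-1}$ and $g$. Define the game $\Gamma_g$ by

$$\mathbf U^i=\begin{bmatrix}1-\Theta^i&-\Theta^i\\0&0\end{bmatrix}.$$

Against the strategy $r\in I$, action $1$ pays $r-\Theta^i$. Hence Hypothesis 1.1 holds, $b^1=g^{-1}$ and $b^2=g$. The set $\mathcal E$ is the whole graph of $g$.

The second example shows that Hypothesis 1.1 is needed.

**Example 2.3** Give player 1 the unperturbed identity matrix, and let her break ties in favor of action $2$. Let player 2 receive $0$ from action $2$ and a standard normal payoff from action $1$, whatever player 1 does. Hypothesis 1.1 fails only for player 1, and only at the strategy $1/2$.

The actions of player 2 are fair coin tosses. So $kx^1_k$ is, up to a bounded error, the number of times before $k$ at which a simple random walk is positive. By the arcsine law and the Hewitt–Savage zero-one law, almost surely $\liminf x_k^1=0$ and $\limsup x^1_k=1$.

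Finally we allow beliefs to differ from the state. Put $\lambda_k=2\sqrt{\log\log k/k}$ for $k\ge3$, and $\lambda_1=\lambda_2=0$.

**Theorem 2.4**

**(i)** *The conclusions of Theorem 2.1 hold for any beliefs such that almost surely*
$$\sqrt k\,\|\hat x_k-x_k\|\to0. \tag{2}$$

**(ii)** *There are a game $\Gamma_g$ and a deterministic sequence $\omega_k\in\{-1,1\}$ with the following property. If $\hat x^i_k$ is the point of $I$ nearest to $x^i_k+\omega_k\lambda_k$ for $i=1,2$, then almost surely*
$$\liminf_{k\to\infty} x^1_k\le\tfrac13,\qquad \limsup_{k\to\infty} x^1_k\ge\tfrac23 .$$

Condition (2) covers players who start from prior weights, or who observe their opponent with a delay of $o(\sqrt k)$ rounds. We do not decide what happens for errors between the sizes in (i) and (ii).

## 3 Continuous Time Dynamics and Limit Sets

### A General Convergence Theorem

We isolate the properties of the process that the proof uses.

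**Hypothesis 3.1** *Let $\Lambda\subset I$ be finite. Let $\xi_k=(\xi^1_k,\xi^2_k)$ be adapted to $\{\mathcal F_k\}$, with values in $\Lambda\times\Lambda$, and put $z_k=(\xi_1+\dots+\xi_k)/k$. Let $\hat z_k\in I\times I$ be $\mathcal F_k$-measurable. Assume:*

**(i)** *The conditional law of $\xi^i_{k+1}$ given $\mathcal F_k$ is $\pi^i(\hat z_k^{-i})$, where $\pi^i$ is a continuous map of bounded variation from $I$ to the probability vectors on $\Lambda$.*

**(ii)** *Almost surely $\sqrt k\,\|\hat z_k-z_k\|\to0$.*

Let $b^i(r)$ and $w^i(r)$ be the mean and variance of $\pi^i(r)$. Define a continuous vector field on $I\times I$ by
$$F(y)=(-y^1+b^1(y^2),\,-y^2+b^2(y^1)),$$
and let $\mathcal E$ be its set of zeroes. When $\xi^i_k$ is the indicator of action $1$ in a 2×2 game, this agrees with the notation of Section 2.

**Theorem 3.2** *Under Hypothesis 3.1, $z_k$ converges almost surely to a point of $\mathcal E$.*

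We assume Hypothesis 3.1 until the end of Section 4.

### The Interpolated Path

For $t\ge0$ write $k(t)=\lfloor e^t\rfloor$, and define

$$y^i(t)=e^{-t}\Big(\xi^i_1+\int_1^{e^t}b^i(\hat z^{-i}_{\lfloor r\rfloor})\,dr\Big),\qquad q^i(t)=\hat z^i_{k(t)}-y^i(t). \tag{3}$$

The path $y$ lies in $I\times I$ and is piecewise $C^1$. Differentiation gives

$$\dot y^i=-y^i+b^i(y^{-i}+q^{-i}),\qquad i=1,2. \tag{4}$$

Consider the martingales
$$M^i_k=\sum_{j=1}^{k-1}\big(\xi^i_{j+1}-b^i(\hat z_j^{-i})\big).$$
We have $z^i_k=y^i(\log k)+M^i_k/k$. Since $|\dot y^i|\le1$ and $|M^i_k|\le k$, it follows that

$$z^i_{k(t)}-y^i(t)=e^{-t}M^i_{k(t)}+O(e^{-t}). \tag{5}$$

Conditionally on the past, each increment of $M^i$ lies in an interval of length $1$. The maximal Azuma–Hoeffding inequality therefore gives
$$\mathsf P\{\max_{k\le n}|M^i_k|\ge r\}\le2\exp(-2r^2/n).$$
Apply this along $n=\lceil(3/2)^j\rceil$ and use the Borel–Cantelli lemma. We find that almost surely

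$$|M^i_k|\le\sqrt{k\log\log k}\quad\text{for all large }k. \tag{6}$$

So far Hypothesis 3.1(ii) has not been used. With it we obtain, almost surely,

$$q^i(t)=e^{-t}M^i_{k(t)}+o(e^{-t/2}),\qquad |q^i(t)|\le te^{-t/2}\ \text{ for large }t. \tag{7}$$

Thus $\{z_k\}$ and $y$ have the same limit set, which we call $L$. As the $b^i$ are uniformly continuous, (4) also gives $\dot y-F(y)\to0$.

### A Bendixson Inequality

Benaïm and Hirsch prove $L\subset\mathcal E$ from the observation that $F$ has divergence $-2$, so that its flow contracts area. We use the same observation, but there may now be no flow. In its place we use a quantitative form of Bendixson's criterion.

For a closed, piecewise $C^1$ curve $\gamma$ in $I\times I$, put
$$\Phi(\gamma)=\int|\det(F(\gamma),\dot\gamma)|\,dt .$$

**Lemma 3.3** *Let $G$ be a $C^1$ vector field on the plane, and put $K(G)=\frac12\max_{I\times I}|\operatorname{curl}G|$. Then for every such curve*

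$$\Big|\int\langle G(\gamma),\dot\gamma\rangle\,dt\Big|\le K(G)\,\Phi(\gamma). \tag{8}$$

**Proof** First let $\gamma$ be a simple closed polygon. It encloses a region $D\subset I\times I$. The integral of $\det(F(\gamma),\dot\gamma)$ is the integral over $\gamma$ of the form
$$b^1(y^2)\,dy^2-b^2(y^1)\,dy^1+(y^2\,dy^1-y^1\,dy^2).$$
The first two terms are exact, so this integral equals $\pm2\operatorname{area}(D)$. Hence $\operatorname{area}(D)\le\Phi(\gamma)/2$, and (8) follows from Green's theorem for $G$.

Now let $\gamma$ be any closed polygon. Subdivide its edges so that any two coincide or meet at most in a common endpoint. Splitting at repeated vertices decomposes $\gamma$ into simple closed polygons and edges traversed once in each direction. The latter contribute nothing to the integral of $G$. Since that integral and $\Phi$ are both additive, (8) holds for $\gamma$.

Finally, a piecewise $C^1$ curve is a uniform limit of inscribed polygons whose derivatives converge in $L^1$. Both sides of (8) pass to the limit, because $F$ and $G$ are continuous. **QED**

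**Proposition 3.4** *Let $y:[0,\infty)\to I\times I$ be piecewise $C^1$, with $\dot y-F(y)\to0$. Then every limit point of $y$ lies in $\mathcal E$.*

**Proof** Suppose $p$ is a limit point with $m=\|F(p)\|>0$. Choose $0<\rho<1$ such that $\|F-F(p)\|\le m/4$ at all points of $I\times I$ within $2\rho$ of $p$. Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ within $\rho$ of $p$ and to $0$ beyond $2\rho$. Put $G_0=\chi F(p)/m$. We shall construct closed curves violating (8) for $G_0$. Note that $\|F\|\le\sqrt2$.

*Covering the equilibria.* Fix $0<\eta<\min(m,\rho)/2$. The set $\mathcal E$ lies in the graph of $b^2$. This graph has finite length $\ell$, because $b^2$ has bounded variation. Cut it into $N$ arcs of equal length. For each arc meeting $\mathcal E$, take an open disc of radius $2\ell/N$ centered at a point of $\mathcal E$ on that arc.

These discs cover $\mathcal E$, and their diameters sum to at most $4\ell$. Take $N$ so large that $\|F\|\le\eta$ at all points of $I\times I$ in the closed discs. Such points are farther than $2\rho$ from $p$.

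Let $c$ be the minimum of $\|F\|$ on the part of $I\times I$ outside the open discs, so that $0<c\le m$. Choose a $C^1$ field $G_1$ with $\|G_1-F\|\le c/4$ on $I\times I$.

*The closed curve.* Let $0<\varepsilon\le c/4$. Choose $t_1$ and $t_2\ge t_1+1$ such that $y(t_1)$ and $y(t_2)$ are within $\eta$ of $p$, and $\|\dot y-F(y)\|\le\varepsilon$ after time $t_1$.

Follow $y$ from time $t_1$. When it first meets one of the closed discs, move along a chord to the position of $y$ at its last visit to that closed disc before $t_2$. Discard the disc, and continue in the same way from the time of that last visit. On reaching $y(t_2)$, return to $y(t_1)$ along a segment.

The resulting closed curve $\gamma$ consists of:

- pieces of $y$, of some total duration $\sigma$, on which $\|F\|\ge c$;
- chords of total length at most $4\ell$, on which $\|F\|\le\eta$;
- a closing segment of length at most $2\eta$.

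On the pieces of $y$ we have $|\det(F,\dot y)|=|\det(F,\dot y-F)|\le2\varepsilon$. Therefore

$$\Phi(\gamma)\le2\varepsilon\sigma+(4\ell+4)\eta. \tag{9}$$

*Bounding the duration.* On the pieces of $y$,
$$\langle G_1,\dot y\rangle\ge\|F\|^2-\tfrac c2\|F\|-\tfrac{c^2}{16}\ge\tfrac{c^2}4 .$$
Also $\|G_1\|\le2$ on $I\times I$. So (8) and (9) give
$$\tfrac{c^2}4\sigma-2(4\ell+2\eta)\le K(G_1)\big(2\varepsilon\sigma+(4\ell+4)\eta\big).$$
Neither $c$ nor $G_1$ depends on $\varepsilon$. Hence $\sigma$ remains bounded as $\varepsilon\to0$ with $\eta$ fixed.

*The contradiction.* The field $G_0$ vanishes on the chords, and $\langle G_0,\dot y\rangle\ge\chi m/2$ on the pieces of $y$. Since $\|\dot y\|\le2$, the path stays within $\rho$ of $p$ during $[t_1,t_1+\rho/4]$. This stretch therefore belongs to $\gamma$, and $\chi=1$ along it. By (8) and (9),
$$\frac{m\rho}8-2\eta\le K(G_0)\big(2\varepsilon\sigma+(4\ell+4)\eta\big).$$
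Letting first $\varepsilon\to0$ and then $\eta\to0$ gives $m\rho\le0$, which is false. **QED**

**Corollary 3.5** *Almost surely $L\subset\mathcal E$, $F(y(t))\to0$ and $\dot y(t)\to0$. Either $L$ is a point, or it is the graph of $b^2$ over a nondegenerate compact interval on which $b^2$ is strictly monotone, with inverse $b^1$.*

**Proof** The first assertions follow from Proposition 3.4. The set $L$ is compact and connected, being the limit set of a bounded continuous path. On $\mathcal E$ we have $y^2=b^2(y^1)$, so $L$ is the graph of $b^2$ over its projection, which is a point or an interval. On that projection $b^1\circ b^2$ is the identity. **QED**

## 4 Sampling Errors and Arcs of Equilibria

It remains to exclude the second alternative in Corollary 3.5. We first prove a statistical property of the errors $q^i$. The rest of the argument is deterministic.

### Good Times

In the space of bounded functions on $[-8,0]$, with the supremum norm, let $\mathcal G$ be the set of $\varphi$ satisfying at least one of the following conditions:

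**(A)** $\varphi(0)>0$;

**(B)** $\displaystyle\sup_{[-8,-3]}\varphi<0$ and $\displaystyle\varphi(0)>-e^{-6}\inf_{[-2,-1]}\varphi$.

The set $\mathcal G$ is open, and invariant under multiplication by positive numbers.

**Definition 4.1** A time $t\ge8$ is *good* for a function $q$ if $s\mapsto q(t+s)$ belongs to $\mathcal G$. Otherwise it is *bad* for $q$.

Thus a time at which $q$ is negative is still good if $q$ has had a long negative stretch, then a positive stretch, and is now only slightly negative.

Let
$$v^i(t)=w^i\big(y^{-i}(t)+q^{-i}(t)\big)$$
be the conditional variance of $\xi^i_{k(t)+1}$. We write $\operatorname{Leb}$ for Lebesgue measure.

**Proposition 4.2** *There is a constant $\kappa<1/2$ with the following property. Almost surely, for $i=1,2$, for either choice of sign, and for every $\delta>0$,*
$$\limsup_{t\to\infty}\frac1t\operatorname{Leb}\{r\in[8,t]:\ v^i(r)\ge\delta\text{ and }r\text{ is bad for }\pm q^i\}\le\kappa .$$

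The fact that a symmetric random walk is positive for half of logarithmic time is classical; see Erdős and Hunt (1953). Our proof follows the usual route to such results, through Brownian approximation and the ergodic theorem; compare Lacey and Philipp (1990).

**Proof** Fix $i$ and omit it from the notation.

*The clock.* Since $\dot y\to0$, the errors tend to $0$, and $w$ is uniformly continuous, we have $v(t+s)-v(t)\to0$ uniformly for bounded $s$. Put
$$Q(r)=\int_1^r v(\log u)\,du .$$
For integer $k$, $Q(k)$ is the sum of the conditional variances of the increments of $M_k$. Moreover $Q(e^t)=\int_0^te^rv(r)\,dr$, so that

$$e^{-t}Q(e^t)-v(t)\to0. \tag{10}$$

*Brownian approximation.* We use the Skorokhod embedding for martingales, due to Strassen (Hall and Heyde 1980, Theorem A.1). It says that a square-integrable martingale with mean zero has the law of $\{B(\tau_k)\}$, for a standard Brownian motion $B$ and nondecreasing random times $\tau_k$. Furthermore, in a suitable filtration to which $\tau_k$ and $B(\tau_k)$ are adapted:

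- each increment of $\tau_k$ has the same conditional mean as the square of the corresponding martingale increment;
- its conditional second moment is at most a constant times the conditional fourth moment of that martingale increment.

By sampling $(B,\{\tau_k\})$ from its conditional law given the embedded sequence, we may enlarge the probability space so that $M_k=B(\tau_k)$.

Let $[M]_k$ be the sum of the squared increments of $M_k$. Each of $\tau_k-[M]_k$ and $[M]_k-Q(k)$ is a martingale, in the appropriate filtration, whose increments have bounded second moments. By martingale convergence and Kronecker's lemma, both are almost surely $o(k^{2/3})$. Hence $\tau_{\lfloor r\rfloor}-Q(r)=o(r^{2/3})$, while $Q(r)\le r$.

By Gaussian tail bounds and the Borel–Cantelli lemma, the largest oscillation of $B$ over subintervals of $[0,2r]$ of length $r^{2/3}$ is almost surely $O(r^{2/5})$. Together with (7), this gives

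$$q(t)=e^{-t}B(Q(e^t))+o(e^{-t/2}). \tag{11}$$

*The ergodic theorem.* For real $\theta$ define $W_\theta\in C[-9,1]$ by
$$W_\theta(s)=e^{-\theta/2-s}B(e^{\theta+s}).$$
We have $W_\theta(s)=e^{-s/2}Z(\theta+s)$, where $Z(\theta)=e^{-\theta/2}B(e^\theta)$ is the stationary Ornstein–Uhlenbeck process. So $\{W_\theta\}$ is stationary and ergodic.

Condition (A) holds for $W_0$ with probability $1/2$. The continuous functions satisfying (B) and $\varphi(0)<0$ form a nonempty open set, and the law of $W_0$ has full support. Thus the restriction of $W_0$ to $[-8,0]$ lies in $\mathcal G$ with probability greater than $1/2$.

By inner regularity there is a compact set $\mathcal K\subset C[-9,1]$, all of whose members restrict to elements of $\mathcal G$, such that
$$\kappa=\mathsf P\{W_0\notin\mathcal K\}<\tfrac12 .$$
Birkhoff's theorem gives, almost surely,

$$\operatorname{Leb}\{\theta\in[0,t]:W_\theta\notin\mathcal K\}=\kappa t+o(t). \tag{12}$$

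*Return to the errors.* Fix a sample path with the above properties. Let $\delta>0$ and $D=\{t:v(t)\ge\delta\}$. We may assume $D$ is unbounded. Then $\theta(t)=\log Q(e^t)$ is defined for large $t$. It is nondecreasing and locally Lipschitz, with $\theta(t)\le t$ and right derivative $\theta'(t)=e^tv(t)/Q(e^t)$.

Let $t\to\infty$ in $D$. By (10) and the slow variation of $v$, the difference $t-\theta(t)$ is bounded, and $\theta'(t+s)\to1$ uniformly for $s\in[-8,0]$. Hence $s'=\theta(t+s)-\theta(t)$ equals $s+o(1)$. From (11) we get, uniformly in $s\in[-8,0]$,
$$e^{t-\theta(t)/2}\,q(t+s)=e^{s'-s}\,W_{\theta(t)}(s')+o(1).$$

If $W_{\theta(t)}\in\mathcal K$, the right side is $W_{\theta(t)}(s)+o(1)$, because $\mathcal K$ is bounded and equicontinuous. The restrictions of members of $\mathcal K$ form a compact subset of the open set $\mathcal G$. Consequently every sufficiently large $t\in D$ with $W_{\theta(t)}\in\mathcal K$ is good for $q$.

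Given $0<\varepsilon<1$, choose $t_0$ beyond which this holds and $\theta'\ge1-\varepsilon$ on $D$. A change of variables and (12) give
$$(1-\varepsilon)\operatorname{Leb}\{r\in D\cap[t_0,t]:r\text{ is bad for }q\}\le\int_{t_0}^t\mathbf 1\{W_{\theta(r)}\notin\mathcal K\}\,\theta'(r)\,dr\le\kappa t+o(t).$$
This proves the assertion for $q$. For $-q$, replace $B$ by $-B$. **QED**

### Proof of Theorem 3.2

Fix a sample path for which (7), Corollary 3.5 and Proposition 4.2 hold, and suppose that $L$ is an arc. Then $y$ crosses any interior subarc infinitely often. We show that a sufficiently late crossing is impossible.

*Step 1: Coordinates.* If $w^i(r)=0$, then $b^i(r)$ belongs to the finite set $\Lambda$. Since $b^i$ is injective on the relevant projection of $L$, the function $w^i$ has only finitely many zeroes there.

We can therefore choose an open subarc of $L$, with projections $J^1$ and $J^2$, and a number $\delta>0$, such that $w^{-i}\ge\delta$ on $J^i$ for both $i$. In particular,

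$$y^i(t)+q^i(t)\in J^i\quad\text{implies}\quad v^{-i}(t)\ge\delta. \tag{13}$$

If the arc is decreasing, reflect the second coordinate. This replaces $q^2$ by $-q^2$, which Proposition 4.2 allows. Then translate a point of the subarc to the origin. With the $b^i$ transformed accordingly, these changes preserve (4) and (13).

Now $J^1$ and $J^2$ are open intervals containing $0$. The maps $b^i:J^{-i}\to J^i$ are mutually inverse increasing homeomorphisms, with $b^i(0)=0$. Fix $p^1>0$ with $2p^1\in J^1$, and put $p^2=b^2(p^1)>0$.

*Step 2: The barriers.* Choose $\eta>0$ with $\kappa+2\eta<1/2$. Let $R^i$ be the set of times $t\ge8$ which are bad for $q^{-i}$ and satisfy $v^{-i}(t)\ge\delta$. Define
$$h^i(t)=\frac{p^i}2\exp\big(-2\eta t-\operatorname{Leb}(R^i\cap[0,t])\big).$$
This function is positive and decreasing, with values in $J^i$. Almost everywhere, its logarithmic derivative is $-1-2\eta$ on $R^i$ and $-2\eta$ off $R^i$.

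By Proposition 4.2, $h^i(t)\ge e^{-(\kappa+2\eta+o(1))t}$. Comparing with (7), we obtain

$$|q^i(t)|\le\eta h^i(t)\quad\text{for all large }t. \tag{14}$$

This is where the strict inequality $\kappa<1/2$ is used.

*Step 3: A late crossing.* We have $\liminf y^1<0$ and $\limsup y^1>2p^1$. So there are arbitrarily large times $T<T'$ with
$$y^1(T)=2p^1,\qquad y^1(T')=0,\qquad 0\le y^1\le2p^1\ \text{ on }[T,T'].$$
Recall that $\dot y$, $y^2-b^2(y^1)$ and the $q^i$ tend to zero. We may therefore take $T\ge16$ so large that (14) holds from time $T-8$ on, and for both $i$,

$$y^i+q^i\in J^i\ \text{ on }[T-8,T'],\qquad y^i\ge p^i\ \text{ on }[T-8,T]. \tag{15}$$

By (13), a time in $[T-8,T']$ then belongs to $R^i$ exactly when it is bad for $q^{-i}$.

Since $1+2\eta<2$, we have $y^i\ge(1+2\eta)h^i$ on $[T-8,T]$. Let $T^*$ be the largest time in $[T,T']$ such that the weaker inequalities $y^i\ge(1+\eta)h^i$, $i=1,2$, hold throughout $[T-8,T^*]$. We shall prove that

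$$y^i\ge(1+2\eta)h^i\quad\text{on }[T,T^*],\qquad i=1,2. \tag{16}$$

By continuity this forces $T^*=T'$. Then $y^1(T')>0$, which is the desired contradiction.

*Step 4: Two lower bounds.* On $[T-8,T^*]$, (14) gives $y^i+q^i\ge h^i>0$. By (4), (15) and monotonicity, on this interval and for both $i$,

$$\dot y^{-i}\ge-y^{-i}+b^{-i}(h^i)\ge-y^{-i}. \tag{17}$$

The function $b^{-i}(h^i(t))$ is decreasing, and at time $T-8$ it is at most $p^{-i}\le y^{-i}(T-8)$. Integrating the first inequality in (17) therefore gives

$$y^{-i}(t)\ge b^{-i}(h^i(t)),\qquad t\in[T-8,T^*]. \tag{18}$$

What follows is symmetric in the two players. We take $i=1$ and write $h=h^1$.

*Step 5: Good times.* Let $t\in[T,T^*]$ be good for $q^2$, and suppose $y^1(t)\le(1+2\eta)h(t)$. We claim that

$$y^2(t)+q^2(t)\ge b^2(h(t)). \tag{19}$$

If $q^2(t)>0$, this follows from (18). Otherwise condition (B) holds. Then $q^2<0$ on $[t-8,t-3]$, and the number $m=\inf_{[t-2,t-1]}q^2$ satisfies
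$$0\ge q^2(t)>-e^{-6}m .$$

Every $r\in[t-6,t-3]$ is bad for $q^2$, because $q^2$ is negative both at $r$ and on $[r-2,r-1]$. So this interval lies in $R^1$, and the number $H=h(t-6)$ satisfies
$$H\ge e^3h(t).$$

Suppose first that $b^2(H)\le b^2(h(t))+m$. For $r\in[t-2,t-1]$, (18) gives
$$y^2(r)+q^2(r)\ge b^2(h(t))+m\ge b^2(H).$$
Hence $\dot y^1\ge-y^1+H$ on $[t-2,t-1]$. Using $y^1(t-2)>0$, and (17) on $[t-1,t]$, we get
$$y^1(t)\ge(e^{-1}-e^{-2})H\ge(e^2-e)h(t)>2h(t).$$
This contradicts the assumption on $y^1(t)$.

Therefore $b^2(H)>b^2(h(t))+m$. Put $u(r)=y^2(r)-b^2(h(t))$. By (18), $u(t-6)>m$. By (17) and the monotonicity of $h$, we have $\dot u\ge-u$ on $[t-6,t]$. Thus
$$u(t)\ge e^{-6}m>-q^2(t),$$
which proves (19).

*Step 6: Conclusion.* Consider almost any $t\in[T,T^*]$ with $y^1(t)\le(1+2\eta)h(t)$. If $t\in R^1$, then (17) gives
$$\dot y^1/y^1\ge-1\ge\dot h/h .$$
If $t\notin R^1$, then $t$ is good for $q^2$. Applying $b^1$ to (19) gives $\dot y^1\ge-y^1+h$, whence
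$$\frac{\dot y^1}{y^1}\ge-1+\frac1{1+2\eta}\ge-2\eta=\frac{\dot h}h .$$

So the Lipschitz function $\log(y^1/h)$ has a nonnegative derivative almost everywhere on the set where it is at most $\log(1+2\eta)$. It is at least $\log(1+2\eta)$ at time $T$, and hence throughout $[T,T^*]$. This proves (16).

It follows that $L$ is a single point, which lies in $\mathcal E$ by Corollary 3.5. **QED**

### Proof of Theorems 2.1 and 2.4(i)

Assume (2), which holds trivially for fictitious play. Take $\Lambda=\{0,1\}$, let $\xi^i_k$ be the indicator of $\{a^i_k=1\}$, and put $\hat z_k=\hat x_k$. Then $z_k=x_k$, and Hypothesis 3.1 follows from (1), (2) and Lemma 1.2. Theorem 3.2 gives (a).

By continuity, $\hat\nu(\hat x_k)\to\hat\nu(x_\infty)$. By (1), this is the assertion about conditional laws. The variables $\mathbf 1\{a_{k+1}=a\}-\hat\nu(\hat x_k)_a$ are bounded martingale differences, so their averages tend to zero almost surely. Hence $C_k\to\hat\nu(x_\infty)$. **QED**

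## 5 Beyond Two Actions

Theorem 3.2 applies whenever each player reacts to a single statistic of her opponent's strategy. Berger (2005) used such a projection to the plane for unperturbed fictitious play in $2\times n$ games; see also Liang, Mohammadi and Zhang (2026).

Say that an FK-game has *scalar interaction* if for each $i$ there is a vector $c^i\in\mathbf R^{d_i}$ such that $\beta^{-i}(s)$ depends on $s\in S^i$ only through $\langle c^i,s\rangle$. Besides all 2×2 games, there are the following examples.

- In a $2\times n$ game, suppose the perturbation of player 1's payoff depends only on her own action. Then $c^2$ can be taken to be the difference of the rows of her unperturbed matrix. The matrix of player 2 may have any law.
- Suppose $\mathbf U^i[l,m]=\alpha^i_l\,c^{-i}_m+\zeta^i_l$, with random vectors $\alpha^i$ and $\zeta^i$. This includes Cournot duopoly on finite sets of quantities, with random costs and a random linear inverse demand.

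**Theorem 5.1** *Consider an FK-game with scalar interaction satisfying Hypothesis 1.1, and beliefs satisfying (2). Then almost surely $x_k$ converges to a Nash distribution equilibrium $x_\infty$, and $C_k\to\hat\nu(x_\infty)$.*

**Proof** If $c^i$ is constant then so is $\beta^{-i}$, and any other vector will serve. After an affine change we may thus assume that the entries of $c^i$ have minimum $0$ and maximum $1$.

Let $\psi^i:I\to S^i$ be the affine path from a vertex where $c^i$ is $0$ to one where it is $1$. Then
$$\beta^i(s)=\beta^i\big(\psi^{-i}(\langle c^{-i},s\rangle)\big).$$

Let $\xi^i_k$ be the entry of $c^i$ indexed by $a^i_k$, and put $\hat z^i_k=\langle c^i,\hat x^i_k\rangle$. Let $\pi^i(r)$ be the image of the law $\beta^i(\psi^{-i}(r))$ under $l\mapsto c^i_l$. Hypothesis 3.1 holds by Lemma 1.2, so $z_k$ and $\hat z_k$ converge almost surely.

It follows that $\nu(\hat x_k)$ converges to some $x_\infty$. By (1) and the strong law for bounded martingale differences, $x_k$ has the same limit. Then $\hat x_k\to x_\infty$, and continuity gives $\nu(x_\infty)=x_\infty$. The assertion about $C_k$ follows as in Section 4. **QED**

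## 6 Proof of Theorem 2.4(ii)

Let $\mathcal H$ be the set of increasing homeomorphisms of $I$, with the complete metric
$$\|g-\tilde g\|_\infty+\|g^{-1}-\tilde g^{-1}\|_\infty .$$
For $g\in\mathcal H$, extend $b^1=g^{-1}$ and $b^2=g$ by $0$ to the left of $I$ and by $1$ to the right. We regard (4) as a system with arbitrary piecewise continuous inputs $q^1,q^2$, and consider its solutions in $I\times I$.

Call $[T,T']$ *rising* for $g$ if every solution on this interval with $q^1,q^2\ge e^{-t/2}$ satisfies $y^1(T')\ge2/3$. Call it *falling* if $q^1,q^2\le-e^{-t/2}$ forces $y^1(T')\le1/3$.

**Lemma 6.1** *Let $T\ge0$ be an integer. The set of $g$ having a rising interval $[T,T']$, with $T'>T$ an integer, contains a dense open subset of $\mathcal H$. The same holds for falling intervals.*

**Proof** Fix $g_0\in\mathcal H$ and a partition $0=r_0<\dots<r_n=1$ with $r_{n-1}>9/10$. Put $s_j=g_0(r_j)$. Define
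$$t_0=T,\qquad t_{l+1}=2t_l+2,\qquad T'=t_{2n-2}.$$
Choose $0<\varepsilon\le\frac12e^{-T'/2}$ smaller than all the gaps $r_j-r_{j-1}$ and $s_j-s_{j-1}$. The conditions

$$g(r_{j-1}+\varepsilon)>s_j,\qquad g(r_j)<s_j+\varepsilon,\qquad 1\le j\le n-1, \tag{20}$$

define an open subset of $\mathcal H$. It contains the piecewise linear map through $(0,0)$, $(1,1)$ and the points
$$(r_{j-1}+\varepsilon,\ s_j+\varepsilon/3),\qquad (r_j,\ s_j+2\varepsilon/3),\qquad1\le j\le n-1 .$$
This map satisfies $s_j\le g(r_j)<s_{j+1}$ for $j<n$. So it is arbitrarily close to $g_0$ in $\mathcal H$ when the partition is fine. It remains to show that (20) makes $[T,T']$ rising.

Take a solution with $q^1,q^2\ge e^{-t/2}$. Let $1\le j\le n-1$, and suppose that
$$y^1+q^1\ge r_{j-1}+\varepsilon\quad\text{on }[t_{2j-2},T'].$$
This is true for $j=1$. By (20), $\dot y^2\ge-y^2+s_j$ on that interval. For $t\in[t_{2j-1},T']$ it follows that
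$$y^2(t)\ge s_j-e^{-(t-t_{2j-2})}\ge s_j-\tfrac12e^{-t/2},$$
and so $y^2+q^2\ge s_j+\varepsilon$.

By (20) again, $\dot y^1\ge-y^1+r_j$ on $[t_{2j-1},T']$. In the same way we obtain
$$y^1(t)\ge r_j-\tfrac12e^{-t/2},\qquad y^1(t)+q^1(t)\ge r_j+\varepsilon\qquad\text{on }[t_{2j},T'].$$
By induction this holds for $j=n-1$. As $T'\ge6$, we conclude that $y^1(T')\ge\frac9{10}-\frac12e^{-3}>\frac23$.

The statement for falling intervals follows from the symmetry $y^i\mapsto1-y^i$, which acts on $\mathcal H$ as an isometry. **QED**

By Baire's theorem, some $g\in\mathcal H$ has rising and falling intervals starting at every nonnegative integer. Choose integers $0=T_0<T_1<\cdots$ such that $[T_m+1,T_{m+1}]$ is rising for even $m$ and falling for odd $m$. Put $\omega_1=1$, and
$$\omega_k=(-1)^m\quad\text{when }T_m<\log k\le T_{m+1}.$$
Then $\omega_{k(t)}=(-1)^m$ for $t\in[T_m+1,T_{m+1}]$.

Play $\Gamma_g$ with the beliefs in the statement. Define $y$ by (3), with $\xi^i_k$ the indicator of $\{a^i_k=1\}$ and $\hat z_k=\hat x_k$. Because of the way the $b^i$ were extended, (4) holds with the inputs
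$$q^i(t)=x^i_{k(t)}+\omega_{k(t)}\lambda_{k(t)}-y^i(t).$$

The estimates (5) and (6) did not require accurate beliefs. They give, almost surely,
$$|x^i_{k(t)}-y^i(t)|\le(\tfrac12+o(1))\lambda_{k(t)} .$$
Hence for all large $t$,
$$\omega_{k(t)}\,q^i(t)\ge\tfrac13\lambda_{k(t)}\ge e^{-t/2}.$$

Thus $y^1(T_{m+1})\ge2/3$ for all large even $m$, and $y^1(T_{m+1})\le1/3$ for all large odd $m$. Since $x^1_{k(t)}-y^1(t)\to0$, the theorem follows. **QED**

**Remark 6.2** For the same $g$, no solution of (4) with the deterministic inputs $q^i(t)=\omega_{k(t)}e^{-t/2}$ converges. These inputs obey the bound in (7). So Theorem 2.1 cannot be deduced from (4) and that bound alone.
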